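# The lattice programming gap in arbitrary rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Lambda\subset\mathbb Z^d$ be a lattice of any rank and let $\mathbf l\in\mathbb Q^d_{>0}$. The lattice programming gap is the largest difference, over feasible $\mathbf r\in\mathbb Z^d$, between the optimal values of the problem
$$\text{Minimize }\{\mathbf l\cdot\mathbf x:\ \mathbf x\in\mathbf r+\Lambda,\ \mathbf x\ge\mathbf 0\}$$
and of its linear relaxation. We prove that the gap is at most $\kappa\sum_N(D_N-1)$. The sum runs over the dual feasible bases, $D_N$ is the order of Gomory's group at such a basis, and $\kappa$ is the largest reduced cost at these bases. The bound is attained in every rank and dimension, and for full-dimensional lattices it is Aliev's bound. We also prove that the gap is at most $\kappa$ times a polynomial in $\max_N D_N$ and the codimension of $\Lambda$. In neither bound does the factor of $\kappa$ involve the number of variables or the determinants of the remaining bases.

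**Keywords:** integer programming gap; group relaxations; lattices; dual feasible bases; zero-sum sequences

**AMS Subject Classification:** 90C10; 52C07; 11B30

## 1. Introduction and statement of results

Let $\Lambda\subset\mathbb Z^d$ be a lattice of rank $k\ge1$. We write $\Lambda_{\mathbb R}$ for its linear span and $m=d-k$ for its codimension. Given $\mathbf l\in\mathbb Q^d_{>0}$ and $\mathbf r\in\mathbb Z^d$, let $\mathrm{IP}(\mathbf r)$ be the optimal value of the problem
$$\text{Minimize }\{\mathbf l\cdot\mathbf x:\ \mathbf x\in\mathbf r+\Lambda,\ \mathbf x\ge\mathbf 0\}.\tag{1.1}$$
Let $\mathrm{LP}(\mathbf r)$ be the optimal value of its linear relaxation, in which $\Lambda$ is replaced by $\Lambda_{\mathbb R}$. Following Hoşten and Sturmfels [11], the *lattice programming gap* is
$$\operatorname{gap}(\Lambda,\mathbf l)=\max\{\mathrm{IP}(\mathbf r)-\mathrm{LP}(\mathbf r):\ \mathbf r\in\mathbb Z^d,\ (1.1)\text{ is feasible}\}.$$
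If $\Lambda$ is the integer kernel of a matrix $A\in\mathbb Z^{m\times d}$ of rank $m$, then (1.1) is an integer program in standard form. The gap is then its additive integrality gap for the worst right-hand side.

The case $m=0$ is Gomory's group problem [9]. Its gap was studied by Aliev [1, 2], who proved in [2] the sharp inequality
$$\operatorname{gap}(\Lambda,\mathbf l)\le(\det(\Lambda)-1)\|\mathbf l\|_\infty.\tag{1.2}$$
The proof expresses the gap through the covering radius of a simplex, which requires $\Lambda$ to be full-dimensional. Our purpose is to extend (1.2) to all lattices, and hence to general integer programs.

Call a $k$-element set $N\subset\{1,\dots,d\}$ a *cobasis* if the coordinate projection $\pi_N:\mathbb R^d\to\mathbb R^N$ is injective on $\Lambda_{\mathbb R}$. Thus $N$ is the set of non-basic variables of a basis. Put $D_N=\det(\pi_N(\Lambda))$. For the kernel of a matrix $A$, this is the absolute value of the corresponding basis determinant, divided by the greatest common divisor of the maximal minors of $A$.

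The *reduced cost vector* $\mathbf l^N$ is the unique vector supported on $N$ such that $\mathbf l^N\cdot\mathbf x=\mathbf l\cdot\mathbf x$ for all $\mathbf x\in\Lambda$. The cobasis is *dual feasible* if $\mathbf l^N\ge\mathbf 0$. Let $\mathcal B=\mathcal B(\Lambda,\mathbf l)$ be the set of dual feasible cobases, and put
$$\delta=\sum_{N\in\mathcal B}(D_N-1),\qquad D=\max_{N\in\mathcal B}D_N,\qquad \kappa=\max_{N\in\mathcal B}\|\mathbf l^N\|_\infty .$$
We call $\mathbf l$ *generic* if $l^N_i>0$ whenever $N\in\mathcal B$ and $i\in N$.

For each $N\in\mathcal B$, dropping the sign constraints outside $N$ gives a group relaxation of (1.1), to which (1.2) applies. Gomory [9] showed that this relaxation is exact when the basic variables of the corresponding vertex are large enough. For other right-hand sides some of the dropped constraints have to be restored (see Wolsey [20] and Hoşten and Thomas [12]), and (1.2) gives no upper bound.

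Bounds valid for all right-hand sides come from proximity theorems. The argument of Cook, Gerards, Schrijver and Tardos [7] gives $\operatorname{gap}(\Lambda,\mathbf l)\le k\Delta\|\mathbf l\|_1$, where $\Delta$ is the maximum of $D_N$ over *all* cobases. Refinements are given in [6, 14]. Sharp proximity bounds in terms of $\Delta$ are due to Aliev, Henk and Oertel [4] for one equation and to Kuhlmann and Xu [13] for two. Eisenbrand and Weismantel [8] gave a bound in terms of $m$ and the largest entry of $A$, and Aliev, Celaya and Henk [3] gave bounds in terms of $\det(\Lambda)$. All these results depend on the whole matrix, including bases that are optimal for no right-hand side.

We show that the dual feasible bases alone control the gap. For a vector $\mathbf z$ and an index set $N$, write $z(N)=\sum_{i\in N}z_i$.

**THEOREM 1.1.** *Let $\Lambda\subset\mathbb Z^d$ be a lattice of any rank $k\geq 1$ and let $\mathbf l\in\mathbb Q^d_{>0}$. Every feasible problem (1.1) has an optimal solution $\mathbf z$ such that $z(N)\le\delta$ for some $N\in\mathcal B$. Consequently,*
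$$\operatorname{gap}(\Lambda,\mathbf l)\le\kappa\sum_{N\in\mathcal B}(D_N-1).\tag{1.3}$$
*Moreover,*
$$\operatorname{gap}(\Lambda,\mathbf l)\le\sum_{N\in\mathcal B}D_N\|\mathbf l^N\|_\infty-\min_{N\in\mathcal B}\|\mathbf l^N\|_\infty.\tag{1.4}$$

For $m=0$ there is a single cobasis, and both inequalities become (1.2). The first assertion extends Gomory's bound on the sum of the non-basic variables to every right-hand side. The cobasis in it need not be the one that solves the linear relaxation for $\mathbf r$.

Suppose that $\Lambda$ is the kernel of a matrix whose columns generate $\mathbb Z^m$ and lie on a hyperplane missing the origin, and that $\mathbf l$ is generic. Then the dual feasible bases triangulate the convex hull of the columns [18, Chapter 8], so $\sum_{N\in\mathcal B} D_N$ is its normalised volume $V$. In this case (1.3) gives $\operatorname{gap}(\Lambda,\mathbf l)\le(V-1)\kappa$.

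The set $\mathcal B$ can be very large. The second theorem replaces the sum over $\mathcal B$ by a function of the largest determinant.

**THEOREM 1.2.** *Let $\Lambda$ and $\mathbf l$ be as in Theorem 1.1. Every feasible problem (1.1) has an optimal solution $\mathbf z$ such that $z(N)\le\tau$ for some $N\in\mathcal B$, and hence $\operatorname{gap}(\Lambda,\mathbf l)\le\tau\kappa$, for each of the following values of $\tau$:*

*(i) $\tau=2^{14}(m+1)^5D^4$;*

*(ii) $\tau=(m+1)(D-1)$, provided that all $D_N$ with $N\in\mathcal B$ are powers of one prime;*

*(iii) $\tau=k(D-1)$.*

The main part is (i), which does not depend on the number of variables. Parts (ii) and (iii) have short proofs.

For generic $\mathbf l$, the proofs show that the structural assertions of both theorems hold for every optimal solution. An optimal integer solution is then an optimal vertex of a linear relaxation, for a shifted right-hand side, plus at most $\min(\delta,\tau)$ unit vectors. This has the following consequence.

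**COROLLARY 1.3.** *Fix an integer $t\ge0$. If $\mathbf l$ is generic and $\delta\le t$, then (1.1) can be solved, or shown to be infeasible, with at most $(d+1)^t$ linear programs and lattice membership tests. In particular, this takes polynomial time, with both $d$ and $m$ part of the input.*

The last theorem shows how close the bounds are to the truth.

**THEOREM 1.4.** *(i) For all integers $1\le k\le d$ and $t\ge0$ there are a lattice $\Lambda\subset\mathbb Z^d$ of rank $k$ and a vector $\mathbf l\in\mathbb Q^d_{>0}$ such that $\delta=t$ and equality holds in (1.3) and (1.4).*

*(ii) For all integers $m,q\ge2$ and every $\eta>0$ there are a lattice $\Lambda$ of codimension $m$ and a positive rational vector $\mathbf l$ such that $|\mathcal B|\le m^2q^2$, $D_N\in\{1,q\}$ for all $N\in\mathcal B$, and*
$$\operatorname{gap}(\Lambda,\mathbf l)\ge\big((m-1)(q-1)-\eta\big)\kappa .$$

By part (ii), the sum in (1.3) cannot be replaced by any function of $D$ alone. Even for $D=2$, the ratio of the gap to $\kappa$ can grow like $|\mathcal B|^{1/2}$. Part (ii) also shows that Theorem 1.2(ii) is asymptotically sharp as $m\to\infty$. We do not know whether linear growth in $|\mathcal B|$ can occur for fixed $D$, and we do not claim that the exponents in Theorem 1.2(i) are optimal.

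## 2. Dual feasible bases and fractional parts

If $\mathbf z,\mathbf x\in\mathbf r+\Lambda_{\mathbb R}$ are nonnegative and $N\in\mathcal B$, then $\mathbf l\cdot(\mathbf z-\mathbf x)=\mathbf l^N\cdot(\mathbf z-\mathbf x)\le\mathbf l^N\cdot\mathbf z$. Hence every feasible solution $\mathbf z$ of (1.1) satisfies
$$\mathbf l\cdot\mathbf z-\mathrm{LP}(\mathbf r)\le\|\mathbf l^N\|_\infty\,z(N)\qquad(N\in\mathcal B).\tag{2.1}$$
Our upper bounds will follow from (2.1) and from statements about the coordinates of an optimal solution.

It is enough to prove those statements for generic costs. Indeed, the non-generic vectors lie in finitely many hyperplanes. Fix $\mathbf r$ and take a generic rational vector $\mathbf l'$ sufficiently close to $\mathbf l$. Then $\mathcal B(\Lambda,\mathbf l')\subset\mathcal B(\Lambda,\mathbf l)$. Every solution of (1.1) that is optimal for $\mathbf l'$ is also optimal for $\mathbf l$, because only finitely many nonnegative integer points have cost below a given bound. So, after scaling, we assume in this section and in the structural arguments of Sections 3 and 4 that $\mathbf l$ is generic and integral.

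**LEMMA 2.1.** *Let $\mathbf x\in\mathbb R^d_{\ge0}$. The cost $\mathbf l$ has a unique minimiser $\mathbf x^*$ on $(\mathbf x+\Lambda_{\mathbb R})\cap\mathbb R^d_{\ge0}$, and $\mathbf x^*$ vanishes on some $N\in\mathcal B$. The* excess
$$\operatorname{ex}(\mathbf x)=\mathbf l\cdot(\mathbf x-\mathbf x^*)\geq 0$$
*is zero if and only if $\mathbf x$ vanishes on some $N\in\mathcal B$.*

PROOF. The linear program is feasible and bounded, so it has a basis that is both primal and dual feasible [17]. Let $\mathbf x'$ be any feasible point that vanishes on some $N\in\mathcal B$. For every feasible $\mathbf x''$ we have $\mathbf l\cdot(\mathbf x''-\mathbf x')=\mathbf l^N\cdot\mathbf x''\ge0$. By genericity, equality forces $\mathbf x''$ to vanish on $N$, and then $\mathbf x''=\mathbf x'$. Thus $\mathbf x'$ is the unique minimiser, which proves all the assertions. $\square$

In particular, whether $\operatorname{ex}(\mathbf x)=0$ depends only on the support of $\mathbf x$.

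Call $\mathbf z\in\mathbb Z^d_{\ge0}$ *optimal* if it solves (1.1) with $\mathbf r=\mathbf z$. If $\mathbf z$ is optimal, so is every integer vector $\mathbf z'$ with $\mathbf 0\le\mathbf z'\le\mathbf z$, since a lattice vector that improves $\mathbf z'$ also improves $\mathbf z$. We regard $\mathbf z$ as a multiset containing $z_i$ copies of the standard basis vector $\mathbf e_i$, and call its members the *units* of $\mathbf z$.

We will compare the groups of different bases by placing all of them in the torus $\mathbb T=\Lambda_{\mathbb R}/\Lambda$. As $\Lambda\subset\mathbb Z^d$, all representatives of a point $\theta\in\mathbb T$ have the same vector of fractional parts $\mathbf f(\theta)\in[0,1)^d$. For a cobasis $N$ put
$$G_N=\{\theta\in\mathbb T:\ \mathbf f(\theta)\text{ vanishes on }N\}.$$
The projection $\pi_N$ identifies $G_N$ with Gomory's group $\mathbb Z^N/\pi_N(\Lambda)$, so $|G_N|=D_N$. The torsion subgroup $(\mathbb Z^d\cap\Lambda_{\mathbb R})/\Lambda$ of $\mathbb Z^d/\Lambda$ lies in every $G_N$, so its order divides every $D_N$. The vectors $\mathbf f(\theta)$, $\theta\in G_N$, describe the lattice points in the fundamental parallelepiped of the basis, which are familiar from Ehrhart theory [5].

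**LEMMA 2.2.** *Let $\mathbf r\in\mathbb Z^d$, and let $\mathbf x\in\mathbf r+\Lambda_{\mathbb R}$ vanish on a cobasis $N$. Then $D_N\mathbf x\in D_N\mathbf r+\Lambda$.*

PROOF. The class of $\mathbf x-\mathbf r$ in $\mathbb T$ belongs to $G_N$, a group of order $D_N$. $\square$

## 3. Proof of Theorem 1.1

Gomory's argument finds a closed walk in a single finite group. We will find one in the finite set
$$\Theta=\bigcup_{N\in\mathcal B}G_N\subset\mathbb T,$$
which is in general not a group. Each step adds a few units to a vector of fractional parts, solves the linear relaxation, and keeps the fractional parts of the result.

**LEMMA 3.1.** *For each $\theta\in\Theta$, let $\mathbf y_\theta\in\mathbb Z^d_{\ge0}$ satisfy*
$$y_\theta(N)\ge1\quad\text{for every }N\in\mathcal B\text{ with }\theta\in G_N.\tag{3.1}$$
*Then no integer vector $\mathbf z\ge\sum_{\theta\in\Theta}\mathbf y_\theta$ is optimal.*

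PROOF. Put $\mathbf x_\theta=\mathbf f(\theta)+\mathbf y_\theta$. This vector vanishes on no $N\in\mathcal B$. Indeed, if $\theta\in G_N$, this follows from (3.1), and if $\theta\notin G_N$, then $\mathbf f(\theta)$ has a positive coordinate in $N$. By Lemma 2.1, the vector $\mathbf u_\theta=\mathbf x_\theta^*-\mathbf x_\theta\in\Lambda_{\mathbb R}$ satisfies $\mathbf l\cdot\mathbf u_\theta<0$.

Let $\theta'=\theta+\mathbf u_\theta\in\mathbb T$. Since $\mathbf y_\theta$ is integral, the vector of fractional parts of $\mathbf x^*_\theta$ is $\mathbf f(\theta')$. Therefore
$$\mathbf f(\theta)+\mathbf y_\theta+\mathbf u_\theta=\mathbf f(\theta')+\mathbf w_\theta,\qquad \mathbf w_\theta=\lfloor\mathbf x_\theta^*\rfloor\ge\mathbf 0.\tag{3.2}$$
The point $\mathbf x_\theta^*$ vanishes on some $N\in\mathcal B$, so $\theta'\in G_N\subset\Theta$.

The map $\theta\mapsto\theta'$ of the finite set $\Theta$ to itself has a cycle $C$. Put $\mathbf u=\sum_{\theta\in C}\mathbf u_\theta$. Then $\mathbf l\cdot\mathbf u<0$, and $\mathbf u\in\Lambda$ because the cycle closes up in $\mathbb T$. When (3.2) is summed over $C$, the fractional parts cancel, and we get $\mathbf u=\sum_{\theta\in C}(\mathbf w_\theta-\mathbf y_\theta)$. Hence $\mathbf z+\mathbf u\ge\mathbf 0$, and $\mathbf z$ is not optimal. $\square$

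Let $\mathbf z$ be optimal, and suppose that $z(N)\ge\delta+1$ for all $N\in\mathcal B$. There are exactly $\delta$ pairs $(\theta,N)$ with $N\in\mathcal B$ and $\theta\in G_N\setminus\{0\}$. Taking these pairs one at a time, assign to each a previously unused unit of $\mathbf z$ whose index lies in $N$. For $\theta\neq0$, let $\mathbf y_\theta$ be the sum of the units assigned to the pairs $(\theta,N)$. Let $\mathbf y_0$ be the sum of the remaining units. Only $\delta$ units were assigned, so $y_0(N)\ge1$ for all $N\in\mathcal B$. This contradicts Lemma 3.1. The first assertion of the theorem follows, and (2.1) gives (1.3).

To prove (1.4), consider all pairs $(\theta,N)$ with $N\in\mathcal B$ and $\theta\in G_N$, including those with $\theta=0$. By Lemma 3.1, it is impossible to assign distinct units of $\mathbf z$ to these pairs so that the unit of $(\theta,N)$ has its index in $N$. By Hall's marriage theorem, there is a nonempty family $\mathcal S\subset\mathcal B$ with
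$$z\Big(\bigcup_{N\in\mathcal S}N\Big)\le\sum_{N\in\mathcal S}D_N-1.\tag{3.3}$$
By the perturbation argument of Section 2, some optimal solution satisfies (3.3) also when $\mathbf l$ is not generic. Choose $N_0\in\mathcal S$ with $\|\mathbf l^{N_0}\|_\infty$ minimal. Then (2.1) and (3.3) give
$$\mathrm{IP}(\mathbf r)-\mathrm{LP}(\mathbf r)\le\|\mathbf l^{N_0}\|_\infty\Big(\sum_{N\in\mathcal S}D_N-1\Big)\le\sum_{N\in\mathcal S}D_N\|\mathbf l^N\|_\infty-\|\mathbf l^{N_0}\|_\infty ,$$
which implies (1.4). $\square$

PROOF OF COROLLARY 1.3. For each $\mathbf y\in\mathbb Z^d_{\ge0}$ with $\|\mathbf y\|_1\le t$, solve the linear relaxation for $\mathbf r-\mathbf y$. If it is feasible and its solution $\mathbf x$ lies in $\mathbf r-\mathbf y+\Lambda$, record $\mathbf x+\mathbf y$. All recorded points are feasible for (1.1).

If (1.1) is feasible, take $\mathbf z$ and $N$ from Theorem 1.1, and let $\mathbf y$ be the part of $\mathbf z$ supported on $N$. By Lemma 2.1, $\mathbf z-\mathbf y$ is the unique solution of the relaxation for $\mathbf r-\mathbf y$. Hence $\mathbf z$ is recorded, and a cheapest recorded point is optimal. $\square$

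## 4. Proof of Theorem 1.2

Let $\mathbf z$ be optimal. If $D=1$, then $\delta=0$ and Theorem 1.1 applies, so assume $D\ge2$. We begin with the two short parts.

*Part (iii).* Let $\mathbf y$ be the indicator vector of $\{i:z_i\ge D\}$, and let $\mathbf y^*$ vanish on $N\in\mathcal B$. The vector $D_N\mathbf y\le\mathbf z$ is optimal, and $D_N\mathbf y^*\in D_N\mathbf y+\Lambda$ by Lemma 2.2. Hence $\mathbf y=\mathbf y^*$. So $z_i\le D-1$ for each of the $k$ indices $i\in N$.

*Part (ii).* Here every $D_N$ with $N\in\mathcal B$ divides $D$, which is a power of a prime $p$. The group $\mathbb Z^d/(D\mathbb Z^d+\Lambda)$ is the product of $(\mathbb Z/D\mathbb Z)^m$ and a $p$-group of order at most $D$. By Olson's theorem [16], every sequence of more than $\sum_i(n_i-1)$ elements of a $p$-group $\bigoplus_i\mathbb Z/n_i\mathbb Z$ has a nonempty subsequence with sum zero.

Let $\mathbf z'$ be a maximal vector in $D\mathbb Z^d+\Lambda$ with $\mathbf 0\le\mathbf z'\le\mathbf z$. Olson's theorem gives $\|\mathbf z-\mathbf z'\|_1\le(m+1)(D-1)$. Lemma 2.2, applied to $(\mathbf z')^*/D$, gives $(\mathbf z')^*\in\mathbf z'+\Lambda$. As $\mathbf z'$ is optimal, $\operatorname{ex}(\mathbf z')=0$. So $\mathbf z'$ vanishes on some $N\in\mathcal B$, and $z(N)\le(m+1)(D-1)$.

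*Part (i).* The preceding argument works modulo a common multiple of all the $D_N$, and in general this multiple can be exponential in $D$. We will instead split an optimal solution into pieces that use different moduli. Two facts from additive combinatorics are needed. In their proofs, $jB$ denotes the $j$-fold sumset of a set $B$.

**LEMMA 4.1.** *Let $S$ be a subset of a finite abelian group $F$ with $|S|\ge|F|/D$. Then the subgroup $H$ generated by $S$ has index at most $D$, and each element of $H$ is a sum of at most $2D-1$ elements of $S$.*

PROOF. The bound on the index is clear. The rest is a standard consequence of Kneser's theorem [19]. Put $B=S\cup\{0\}$ and $j=2D-1$, and let $P$ be the stabiliser of $jB$. If $jB\ne H$, then $B\not\subset P$, so $|B+P|\ge2|P|$. Kneser's theorem then gives
$$|H|>|jB|\ge j|B+P|-(j-1)|P|\ge\tfrac{j+1}{2}|B|\ge|F|,$$
a contradiction. $\square$

The next lemma is a weak form of a theorem of Lev, Muzychuk and Pinchasi [15].

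**LEMMA 4.2.** *Let $t,\lambda$ be positive integers, and let $U$ be an abelian group of order at most $2^\lambda$ whose exponent divides $t$. If a sequence in $U$ contains $2t\lambda$ disjoint subsequences that each generate $U$, then every element of $U$ is the sum of a subsequence of their union.*

PROOF. Let $B$ be the set of all subsums of one generating subsequence, so that $tB=U$. Plünnecke's inequality [19] states that $|X+B|\le K|X|$ implies $|tB|\le K^t|X|$. Hence $|X+B|\ge2^{1/t}|X|$ whenever $0<|X|\le|U|/2$. Starting from $X=\{0\}$, we see that the sum of $t\lambda$ such sets $B$ has more than $|U|/2$ elements. The sum of two sets of this size is $U$. $\square$

Put $n=m+1$ and $G=(\mathbb Z^d/\Lambda)\times\mathbb Z$. This group has rank $n$, and its torsion subgroup has order at most $D$. Write $\bar v$ for the image of $v\in G$ in the vector space $(\mathbb R^d/\Lambda_{\mathbb R})\times\mathbb R$. Define
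$$a(\mathbf x)=(\mathbf x+\Lambda,\ \mathbf l\cdot\mathbf x)\quad(\mathbf x\in\mathbb Z^d),\qquad \bar a(\mathbf x)=(\mathbf x+\Lambda_{\mathbb R},\ \mathbf l\cdot\mathbf x)\quad(\mathbf x\in\mathbb R^d).$$
We say that $\mathbf x\in\mathbb R^d_{\ge0}$ *represents* $v\in G$ if $\bar v=\bar a(\mathbf x)$. The point $\mathbf x^*$ and the number $\operatorname{ex}(\mathbf x)$ then depend only on $v$. For each represented $v$, choose $N\in\mathcal B$ on which $\mathbf x^*$ vanishes, and put $q(v)=D_N\in\{1,\dots,D\}$.

**LEMMA 4.3.** *Let $\mathbf z'$ be optimal, and suppose that $a(\mathbf z')=\sum_j q(v_j)v_j$, where $v_j$ is represented by $\mathbf x_j$. Then $\operatorname{ex}(\mathbf x_j)=0$ for all $j$.*

PROOF. By Lemma 2.2, the nonnegative vector $\sum_jq(v_j)\mathbf x_j^*$ lies in $\mathbf z'+\Lambda$. Its cost is $\mathbf l\cdot\mathbf z'-\sum_jq(v_j)\operatorname{ex}(\mathbf x_j)$. $\square$

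Choose a prime $M$ with $6D^3<M\le12D^3$, and put
$$L=M\cdot\operatorname{lcm}(1,\dots,D)^2,\qquad W=512\,n^4D^3 .$$
The images under $a$ of the units of a vector in $\mathbb Z^d_{\geq 0}$ generate a subgroup of $G/LG$. Call the vector *stable* if this subgroup does not change when any $2W$ or fewer units are deleted. The same is then true in $G/tG$ for each divisor $t$ of $L$.

**LEMMA 4.4.** *If $\mathbf z$ is optimal and stable, then $\operatorname{ex}(\mathbf z)=0$.*

PROOF. We may assume $\mathbf z\ne\mathbf 0$. Let $a_j\in G$, $j\in J$, be the images of the units of $\mathbf z$. Let $V$ be the span of the vectors $\bar a_j$, and put $s=\dim V\le n$.

*Step 1: coordinates in which most units are small.* Consider partitions $J=J_1\cup\dots\cup J_s$, and put $w_i=\sum_{j\in J_i}a_j$. For some partition the $\bar w_i$ form a basis of $V$. To see this, extend $\bar a(\mathbf z)\ne0$ to a basis by $s-1$ of the $\bar a_j$, and make these the first $s-1$ classes.

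Fix a partition that maximises $|\det(\bar w_1,\dots,\bar w_s)|$. For $v\in G$ with $\bar v\in V$, let $\alpha(v)\in\mathbb R^s$ be the coordinate vector of $\bar v$ in this basis. Then $\alpha(a(\mathbf z))$ is the all-one vector $\mathbf 1$.

Moving $j$ from $J_i$ to $J_{i'}$ multiplies the determinant by $1+\alpha_{i'}(a_j)-\alpha_i(a_j)$. Hence, for $j\in J_i$, the largest coordinate of $\alpha(a_j)$ is the $i$-th one. It is positive, because $\bar a_j$ and all the $\bar w_i$ have positive last component. These largest coordinates sum to $1$ over each class, and so to $s$ over $J$.

For each fixed coordinate, the positive entries of the vectors $\alpha(a_j)$ therefore sum to at most $s$, while all the entries sum to $1$. It follows that
$$\sum_{j\in J}\|\alpha(a_j)\|_1\le2n^2 .$$
Call a unit *small* if $\|\alpha(a_j)\|_1\le2n^2/W$. Fewer than $W$ units are not small.

*Step 2: a finer basis.* By stability, the small units generate the same subgroup of $G/MG\cong(\mathbb Z/M\mathbb Z)^n$ as all the units do. So we can add to $w_i$ at most $nM$ images of small units, with repetitions allowed, to obtain an element $Mv_i$ with $v_i\in G$. The element $v_i$ is represented by a vector whose support lies in that of $\mathbf z$ and contains the indices of all units in $J_i$.

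Let $I+E$ be the matrix with columns $\alpha(Mv_i)$. Each entry of $E$ has absolute value at most $2n^3M/W$. Thus the absolute values in each row of $E$ sum to at most $2n^4M/W<1/4$. In particular, the $\bar v_i$ form a basis of $V$.

*Step 3: choice of a modulus.* Let $G'=\{v\in G:\bar v\in V\}$, and let $\Gamma$ be the subgroup generated by the elements $q(v_i)v_i$. The group $F=G'/\Gamma$ is finite. Each of its classes contains exactly one element $g$ with
$$\bar g=\sum_{i=1}^s\xi_i\bar v_i,\qquad0<\xi_i\le q(v_i).\tag{4.1}$$
Each such $g$ is represented by a vector with the same support as $\mathbf z$, so $q(g)$ is defined. Some value $q\le D$ is taken by $q(g)$ on a set $S$ of at least $|F|/D$ of these elements.

Let $\iota\le D$ be the index of the subgroup of $F$ generated by $S$, and put $t=q\iota$. Then $t\le D^2$ and $t$ divides $L$. For every $v\in G'$, the class of $\iota v$ lies in that subgroup. Lemma 4.1 therefore gives
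$$tv\equiv q(g_1)g_1+\dots+q(g_h)g_h\pmod\Gamma,\qquad g_1,\dots,g_h\in S,\quad h\le2D-1.\tag{4.2}$$

*Step 4: deleting small units.* Let $U$ be the subgroup of $G/tG$ generated by the $a_j$, and put $\lambda=\lceil(2n+1)\log_2D\rceil$. Then $|U|\le t^nD\le2^\lambda$. Since $\lambda\le4n\log_2D$ and $(\log_2D)^2\le2D$, we have
$$2t\lambda^2\le64\,n^2D^3\le W.$$
Every generating sequence of $U$ contains a generating subsequence of length at most $\lambda$. By stability, we can successively choose $2t\lambda$ disjoint such subsequences among the small units.

By Lemma 4.2, we can now delete at most $64n^2D^3$ small units from $\mathbf z$ so that the remaining vector $\mathbf z'$ satisfies $a(\mathbf z')=tv$ for some $v\in G$. Necessarily $v\in G'$. Moreover,
$$\|\alpha(a(\mathbf z'))-\mathbf 1\|_\infty\le64n^2D^3\cdot\frac{2n^2}{W}=\frac14 .$$

*Step 5: the decomposition.* Write $\bar a(\mathbf z')=M\sum_i\beta_i\bar v_i$, so that $(I+E)\beta=\alpha(a(\mathbf z'))$. The estimates of Steps 2 and 4 give first $\|\beta\|_\infty\le5/3$, and then $\beta_i\ge3/4-5/12=1/3$. Thus all coordinates of $\bar a(\mathbf z')$ in the basis $\bar v_1,\dots,\bar v_s$ exceed $2D^3$.

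Take $g_1,\dots,g_h$ from (4.2), and let $g_0=\sum_iq(v_i)v_i$. The element $g_0$ lies in $\Gamma$ and is also of the form (4.1). Hence
$$a(\mathbf z')-q(g_0)g_0-q(g_1)g_1-\dots-q(g_h)g_h\in\Gamma .$$
At most $2D$ terms have been subtracted, and each has coordinates at most $D^2$ in the basis $\bar v_1,\dots,\bar v_s$. The difference therefore has positive coordinates, so it is a nonnegative integer combination of the elements $q(v_i)v_i$.

We have expressed $a(\mathbf z')$ in the form required by Lemma 4.3, with $q(g_0)g_0$ among the terms. The vector $\mathbf z'\le\mathbf z$ is optimal, so every vector representing $g_0$ has excess zero. One such vector has the same support as $\mathbf z$. By Lemma 2.1, $\operatorname{ex}(\mathbf z)=0$. $\square$

We can now finish the proof of part (i). Start with any optimal $\mathbf z$. As long as the current vector is not stable, delete at most $2W$ units so that the generated subgroup of $G/LG$ becomes smaller. Each step at least halves the order of this subgroup.

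Since $\operatorname{lcm}(1,\dots,D)<3^D$ (see [10]), we have $\log_2L\le9D$. The number of steps is therefore at most
$$\log_2|G/LG|\le n\log_2L+\log_2D\le10nD .$$
The final vector is optimal and stable. By Lemmas 4.4 and 2.1, it vanishes on some $N\in\mathcal B$. So $z(N)$ is at most the number of deleted units, and
$$z(N)\le20\,nDW<2^{14}n^5D^4 .$$
In all three cases the bound on the gap follows from (2.1). $\square$

## 5. Proof of Theorem 1.4

*Part (i).* Put $q=t+1$ and $m=d-k$. Let $\Lambda$ be generated by
$$\mathbf v=q\mathbf e_1-\mathbf e_2-\dots-\mathbf e_{m+1}\qquad\text{and}\qquad\mathbf e_{m+2},\dots,\mathbf e_d ,$$
and let $\mathbf l=(1+m/q,1,\dots,1)$. Then $\mathbf l\cdot\mathbf v=q$.

The cobases are the sets $\{j,m+2,\dots,d\}$ with $1\le j\le m+1$. The reduced cost of $x_j$ is $1$ for $j=1$ and $-q$ otherwise. So $\mathcal B$ consists of a single cobasis $N$, with $D_N=q$ and $\kappa=1$.

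Take $\mathbf r=t\mathbf e_1$. The point $\mathbf r-(t/q)\mathbf v$ is nonnegative and vanishes on $N$, so it solves the linear relaxation. Every feasible solution $\mathbf x$ of (1.1) has $x_1\equiv t\pmod q$. Hence $\mathbf l\cdot\mathbf x-\mathrm{LP}(\mathbf r)=\mathbf l^N\cdot\mathbf x\ge t$, and equality holds in (1.3) and (1.4).

*Part (ii).* Put $\nu=m-1$ and $K=\nu(q-1)+1$. Denote the standard basis of $\mathbb Z^m$ by $\mathbf e_0,\mathbf e_1,\dots,\mathbf e_\nu$. For each $i=1,\dots,\nu$, form a block of columns consisting of $\mathbf p_i=\mathbf e_i+\mathbf e_0$ and
$$\mathbf a_{i,0}=\mathbf e_i,\qquad\mathbf a_{i,j}=q\mathbf e_i+j\mathbf e_0\quad(0<j<qK),\qquad\mathbf a_{i,qK}=\mathbf e_i+K\mathbf e_0 .$$
Let $A$ be the matrix with all these columns, and let $\Lambda$ be its integer kernel. The columns generate $\mathbb Z^m$, so each $D_N$ is the absolute value of a basis determinant.

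Write $\mathbf a_{i,j}=h_j(\mathbf e_i+(j/q)\mathbf e_0)$, where $h_j=1$ for $j\in\{0,qK\}$ and $h_j=q$ otherwise. Let $\psi_i(x)=(x+iK)^2$. For a small rational $\varepsilon>0$, give $\mathbf a_{i,j}$ the cost $\varepsilon h_j\psi_i(j/q)$, and give $\mathbf p_i$ the cost $1$.

Consider a dual feasible basis, with dual multipliers $\mu,u_1,\dots,u_\nu$ for the rows $0,1,\dots,\nu$. Dual feasibility implies
$$u_i+\mu j/q\le\varepsilon\psi_i(j/q)\qquad(0\le j\le qK),\tag{5.1}$$
with equality when $\mathbf a_{i,j}$ is basic. The case $j=q$ gives $u_i+\mu<1$ for small $\varepsilon$, so no $\mathbf p_i$ is basic.

A basis contains two columns from one block, say block $i$, and one column from every other block. By (5.1) and the strict convexity of $\psi_i$, the two columns are consecutive, say $\mathbf a_{i,j}$ and $\mathbf a_{i,j+1}$. Moreover, $2iK<\mu/\varepsilon<2(i+1)K$. For $i'\ne i$, the function $\varepsilon\psi_{i'}(x)-\mu x$ is then strictly monotone on $[0,K]$. So the basic column of block $i'$ is $\mathbf a_{i',qK}$ if $i'<i$, and $\mathbf a_{i',0}$ if $i'>i$.

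The basis is thus determined by $(i,j)$, and $|\mathcal B|\le\nu qK\le m^2q^2$. Up to sign, its determinant is the $2\times2$ determinant of the two consecutive columns, which is $1$ or $q$. All the multipliers are $O(\varepsilon)$, so $\kappa=1+O(\varepsilon)$.

Finally, take the right-hand side
$$\mathbf b=(q-1)(\mathbf p_1+\dots+\mathbf p_\nu)=(q-1)(\mathbf e_1+\dots+\mathbf e_\nu)+(K-1)\mathbf e_0 .$$
Every column $\mathbf a_{i,j}$ with $j>0$ exceeds $\mathbf b$ in some coordinate, so it cannot occur in an integer solution. By row $0$, every integer solution uses $K-1=\nu(q-1)$ columns $\mathbf p_i$, counted with multiplicity. On the other hand, $\mathbf b=\frac{q-1}{q}\sum_i\mathbf a_{i,q}$ gives a fractional solution of cost $O(\varepsilon)$. Hence
$$\operatorname{gap}(\Lambda,\mathbf l)\ge(m-1)(q-1)-O(\varepsilon),$$
and the assertion follows when $\varepsilon$ is small enough. $\square$
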